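# A one-lemma proof of the factorization bound for PSD quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Hladík, Hartman and Zamani showed that the maximum of a convex quadratic form on a polyhedral set, and the best upper bound obtained by factorizing its matrix, are the two sides of a max–min inequality over orthogonal matrices. We give a shorter, self-contained proof. Both equalities of their theorem come from one classical fact about Gram matrices, applied once to a vector and once to a factor. No Householder transformation, inverse or pseudoinverse is needed. The argument covers every positive semidefinite matrix, factors with any fixed admissible number of rows, every nonempty feasible set and every vector norm.

**Keywords** Convex quadratic form · Upper bound · Gram matrix · Orthogonal matrix · Maximum norm

## 1 Introduction

The subject of this note is the optimal value

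$$f^*=\max\ x^TAx \ \text{ subject to } \ x\in\mathcal M, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $\mathcal M\subseteq\mathbb R^n$ is nonempty. The case of main interest is that of a convex polyhedron $\mathcal M$. Already for a hypercube the problem is NP-hard [8], which motivates the search for upper bounds.

Hladík and Hartman [2] obtained such bounds from a factorization of $A$ and the maximum norm. Together with Zamani, they proved that $f^*$ and the best of these bounds differ only in the order of a maximization and a minimization [3, Theorem 1]. We know of no other published proof of this theorem. Their proof establishes the two equalities by separate arguments. The first combines a norm estimate with a Householder transformation, whose existence is quoted from the literature. The second inverts a factor, and therefore requires $A$ to be positive definite. Singular matrices are handled by a third argument, using the Moore–Penrose pseudoinverse and a projector onto the row space [3, Remark 1].

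We observe that one lemma does the work of all three arguments: a matrix is determined by its Gram matrix up to an orthogonal factor on the left. The lemma is classical; see [4, Theorem 7.3.11] and [5]. We include its proof, which is the isometry extension argument familiar from the polar decomposition [1, Chap. 7]. The idea of moving a vector to one with equal entries is taken from [3]. It also underlies recent work on quantization [7]. Our contribution is the reduction of the whole theorem, with its extensions, to this one lemma.

**Upper bound.** Fix a factorization $A=G^TG$ with $G\in\mathbb R^{m\times n}$, $m\ge1$. Nothing is assumed about the rank of $G$. Every $R\in\mathbb R^{m\times n}$ with $R^TR=A$ satisfies $x^TAx=\|Rx\|_2^2\le m\|Rx\|_\infty^2$. The best resulting bound on $f^*$ is

$$g^*:=m\cdot\min_{R\in\mathbb R^{m\times n}:\,R^TR=A}\ \max_{x\in\mathcal M}\ \|Rx\|_\infty^2. \tag{2}$$

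The leading factor is omitted from the displayed definitions of $g^*$ accompanying Theorem 1 and Remark 1 of [3]. It is clearly intended, as the proof and formula (5) of that paper show.

**Notation.** We write $\mathcal H$ for the set of orthogonal $m\times m$ matrices, $e$ for the all-ones vector and $e_i$ for the $i$th unit vector. As usual, $\|z\|_2^2=\sum_i z_i^2$ and $\|z\|_\infty=\max_i|z_i|$. A maximum over $\mathcal M$ that is not attained is read as a supremum, possibly $+\infty$; see Remark 1.

## 2 The bound for the maximum norm

We start with the lemma and then apply it twice.

**Lemma 1** *For every $X\in\mathbb R^{m\times k}$,*

$$\{HX;\ H\in\mathcal H\}=\{Y\in\mathbb R^{m\times k};\ Y^TY=X^TX\}.$$

*Proof* If $Y=HX$ with $H\in\mathcal H$, then $Y^TY=X^TX$. Conversely, $Y^TY=X^TX$ gives $\|Yu\|_2=\|Xu\|_2$ for all $u\in\mathbb R^k$. In particular, $X(u-u')=0$ forces $Y(u-u')=0$. Thus $Xu\mapsto Yu$ is a well-defined linear isometry of the column space of $X$ onto that of $Y$. The orthogonal complements of these spaces therefore have the same dimension. Sending an orthonormal basis of the first complement to one of the second extends the map to a linear isometry $H$ of $\mathbb R^m$, and $HX=Y$. □

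**Theorem 1** *Let $A=G^TG$ with $G\in\mathbb R^{m\times n}$, and let $\mathcal M\subseteq\mathbb R^n$ be nonempty. Then*

$$f^*=m\cdot\max_{x\in\mathcal M}\min_{H\in\mathcal H}\|HGx\|_\infty^2\ \le\ m\cdot\min_{H\in\mathcal H}\max_{x\in\mathcal M}\|HGx\|_\infty^2=g^*. \tag{3}$$

*Proof* Fix $x$. By Lemma 1 with $X=Gx$, the vector $z=HGx$ runs through all solutions of $z_1^2+\dots+z_m^2=x^TAx$. The largest of these $m$ squares is at least their mean, and equals it when they are all the same. Hence $\min_H\|HGx\|_\infty^2=x^TAx/m$, which gives the first equality.

By Lemma 1 with $X=G$, the matrix $R=HG$ runs through all $m\times n$ solutions of $R^TR=A$, which gives the last equality.

Finally, $\min_H\|HGx\|_\infty^2\le\|H'Gx\|_\infty^2$ for all $x\in\mathcal M$ and $H'\in\mathcal H$. Maximizing over $x$ and then minimizing over $H'$ gives the inequality. □

For positive definite $A$ and $m=n$, this is [3, Theorem 1]. For $m=\operatorname{rank}(A)$, it is the extension to singular matrices in [3, Remark 1]. The rest of this section comments on the statement and is not needed for its proof.

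The inequality in (3) can be strict. A planar instance is computed in [3, Example 1]. The following one needs only a parity argument.

**Example 1** Let $A=G=I_n$, and let $\mathcal M$ be the convex hull of $e_1,\dots,e_n$. A convex function on $\mathcal M$ is maximized at a vertex, so

$$f^*=1,\qquad g^*=n\cdot\min_{H\in\mathcal H}\max_{i,j}H_{ij}^2 .$$

The columns of $H$ are unit vectors. Hence $g^*=f^*$ if and only if some orthogonal matrix has all entries equal to $\pm1/\sqrt n$, that is, if and only if a Hadamard matrix of order $n$ exists. For $n=3$ there is none, because a sum of three terms $\pm1$ cannot vanish, and so $g^*>f^*$. This minimum over $\mathcal H$ and its relation to Hadamard matrices were studied by Jaming and Matolcsi [6].

**Remark 1 (Attainment)** The minima in (3) are always attained, since $\mathcal H$ is compact and a supremum of continuous functions is lower semicontinuous. If $\mathcal M$ is a convex polyhedron, then so is its image under $G$. When this image is bounded, it is compact, and the maxima are attained too. Otherwise all four terms of (3) equal $+\infty$.

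**Remark 2 (What any proof must contain)** The one-column case of Lemma 1 follows back from the first equality in (3). Take $G=I_m$ and $\mathcal M=\{y\}$. The equality provides $H\in\mathcal H$ with $m\|Hy\|_\infty^2=\|Hy\|_2^2$, so all entries of $Hy$ have the same absolute value. After changing the signs of some rows of $H$, we get $Hy=\|y\|_2\,e/\sqrt m$. Thus two vectors of equal length can be mapped orthogonally to the same vector, and hence to each other.

## 3 The bound for other vector norms

The maximum norm entered the proof only through its minimum on a Euclidean sphere. Let $\|\cdot\|$ now be any norm on $\mathbb R^m$, and put

$$\beta:=\Big(\min_{\|z\|_2=1}\|z\|\Big)^{-1},\qquad h^*:=\beta^2\cdot\min_{R\in\mathbb R^{m\times n}:\,R^TR=A}\ \max_{x\in\mathcal M}\ \|Rx\|^2 .$$

The minimum defining $\beta$ is attained and positive by compactness. As in [3], $\beta$ is the least constant such that $\|z\|_2\le\beta\|z\|$ for all $z$. The next statement contains [3, Theorem 2].

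**Theorem 2** *Under the assumptions of Theorem 1, every norm on $\mathbb R^m$ satisfies*

$$f^*=\beta^2\cdot\max_{x\in\mathcal M}\min_{H\in\mathcal H}\|HGx\|^2\ \le\ \beta^2\cdot\min_{H\in\mathcal H}\max_{x\in\mathcal M}\|HGx\|^2=h^*. \tag{4}$$

*Proof* By Lemma 1, the vector $z=HGx$ runs through the sphere $\|z\|_2^2=x^TAx$. By homogeneity and the definition of $\beta$, the minimum of $\beta^2\|z\|^2$ on this sphere is $x^TAx$. This gives the first equality. The other two steps in the proof of Theorem 1 use no property of the norm. □

## 4 Conclusion

The two equalities in (3) are the substitutions $z=HGx$ and $R=HG$, and Lemma 1 justifies both. The only tool behind the lemma is the existence of orthonormal bases.

For a positive definite matrix, the proof in [3] was already short, and the gain is modest: one argument replaces two, and neither a Householder matrix nor an inverse appears. For singular matrices, the additional argument with the pseudoinverse disappears altogether, and so does the requirement that the factors have full rank. Remark 2 suggests that little more can be removed, since any proof of the theorem also proves the lemma for a single column.

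We have not addressed the algorithmic questions raised in [3], such as the complexity of computing $g^*$. Example 1 shows that a description of all instances with $f^*=g^*$ would have to account for the orders in which Hadamard matrices exist.
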